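# A Short Optimality Proof for Fractional Next Fit Decreasing in Stochastic Bin Packing with Normal Item Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the fractional relaxation of the stochastic bin packing problem with independent, normally distributed item sizes. The means are positive, every item fits into a bin on its own, and the permitted overflow probability lies in $(0,1/2]$. It is known that next fit solves this relaxation when the items are sorted by non-increasing variance-to-mean ratio. Martinovic and Selch prove this by an exchange argument on a lexicographically extremal solution. We give a short direct proof: if fewer bins were sufficient, the bins filled by the algorithm would contain more variance than the whole instance. The only tools are the fractional knapsack inequality, which we prove in two lines, and one summation by parts.

*Keywords:* Cutting and Packing, Stochastic Bin Packing Problem, Next Fit Decreasing, Lower and Upper Bounds, Normal Distribution

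## 1. Introduction

In the *bin packing problem (BPP)*, items of known sizes are distributed among as few unit bins as possible. In server consolidation, the items are jobs whose demands are uncertain at the time of assignment. This motivates the *stochastic bin packing problem (SBPP)*, in which the sizes are independent random variables and each bin may overflow with probability at most $\varepsilon$. The problem goes back to [4], and normally distributed sizes are studied in [1, 2, 6, 9].

This note concerns the relaxation in which an item may be split, each piece carrying a proportional share of its mean and variance. The closest earlier results are the following:

- Breitgand and Epstein [1] showed that filling the bins consecutively in variance-to-mean order gives an optimal fractional packing, see also the account in [8, Sect. 2]. They also obtained an offline 2-approximation for the SBPP.
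- Martinovic and Selch [6, Theorem 12] prove that, for $0<\varepsilon<1/2$, *fractional next fit decreasing* solves the relaxation in $\mathcal O(n\log n)$ time. This is the main theorem of their paper, and their approximation guarantees rest on it. It is derived from a structural result [6, Theorem 26], which is proved by exchanging item fractions between adjacent bins.
- Shabtai, Raz, and Shavitt [8] establish the optimality of sorted fractional solutions for related objectives with a fixed number of bins. They first analyze the cost function for two bins and then apply the result to pairs of bins.

Thus, neither the algorithm nor its optimality is new. Our contribution is the proof, which compares the algorithm's packing with an arbitrary feasible one and modifies neither. Under the standing assumptions of Sect. 2, we proceed as follows:

- We prove Theorems 12 and 26 of [6] by one short argument. It also covers the boundary value $\varepsilon=1/2$, which is set aside in [6, Remark 13]. (→ Subsect. 3.1)
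- We recover the guarantee $2\cdot OPT-1$ for the integer heuristics of [6]. (→ Subsect. 3.2)

Both tools are classical. The first is Dantzig's greedy rule for the fractional knapsack problem [3], whose geometric form is the "sorted path" of [8, Lemmas 1 and 2]. The second is a tangent estimate followed by summation by parts, the standard route to majorization inequalities such as that of Tomić and Weyl, see [5, 7]. Both are carried out in full below, so no external result is needed.

## 2. Preliminaries and Notation

Let $I:=\{1,\dots,n\}$ with $n\ge1$, and let $q_{1-\varepsilon}$ be the $(1-\varepsilon)$-quantile of the standard normal distribution.

**Definition 1.** *An instance $E$ consists of an error bound $\varepsilon\in(0,1/2]$ and independent sizes $c_i\sim\mathcal N(\mu_i,\sigma_i^2)$, $i\in I$, with $\mu_i>0$, $\sigma_i\ge0$, and $\mu_i+q_{1-\varepsilon}\sigma_i\le1$.*

The conditions on the items are those of [6]. Positive means make the ratios $\sigma_i^2/\mu_i$ well defined, and the last inequality says that each item fits into an empty bin.

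We put $v_i:=q_{1-\varepsilon}^2\sigma_i^2$. A vector $p\in[0,1]^n$ of item fractions has *mean* and (scaled) *variance*

$$M(p):=\sum_{i\in I}\mu_ip_i,\qquad V(p):=\sum_{i\in I}v_ip_i .$$

**Definition 2.** *A bin with content $p$ is feasible if $M(p)+\sqrt{V(p)}\le1$, and full if equality holds. Its reserve is $1-M(p)$.*

Since $q_{1-\varepsilon}\ge0$, a binary vector $p$ is feasible exactly when its overflow probability is at most $\varepsilon$. A feasible bin has nonnegative reserve and satisfies

$$V(p)\le\bigl(1-M(p)\bigr)^2,\quad\text{with equality if the bin is full.}\tag{1}$$

Let $OPT(E)$ be the minimum number of bins without splitting. Let $K:=\{1,\dots,u\}$ for some $u\ge OPT(E)$, for example $u=n$. The problem of interest is the

**Fractional Relaxation $\Phi(E)$**

$$
\begin{aligned}
&\sum_{k\in K}y_k\to\min\\
\text{s.t.}\quad&\sum_{k\in K}x_{ik}=1,&&i\in I,\\
&\sum_{i\in I}\mu_ix_{ik}+q_{1-\varepsilon}\sqrt{\sum_{i\in I}\sigma_i^2x_{ik}}\le1,&&k\in K,\\
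&0\le x_{ik}\le y_k,\quad y_k\in\{0,1\},&&i\in I,\ k\in K.
\end{aligned}
$$

In a feasible solution of value $z$, the columns with $y_k=1$ are $z$ feasible bins whose contents add up to $\mathbf 1=(1,\dots,1)$.

## 3. Lower and Upper Bounds

### 3.1. The Fractional Lower Bound

We consider the following method, which is Alg. 1 of [6].

---

**Algorithm 1** Fractional Next Fit Decreasing

**Input:** An instance $E$.

1. Renumber the items so that $\sigma_1^2/\mu_1\ge\dots\ge\sigma_n^2/\mu_n$, breaking ties arbitrarily. Open one bin.
2. For $i=1,\dots,n$, add to the current bin the largest fraction $\theta\in[0,1]$ of item $i$ that keeps it feasible. If $\theta<1$, close this bin and put the fraction $1-\theta$ into a new one.

**Output:** The number $\ell$ of bins and their contents $g^1,\dots,g^\ell$.

---

From now on, the items are numbered as in Step 1, so the ratios $v_i/\mu_i$ are non-increasing. We call a vector $(1,\dots,1,\theta,0,\dots,0)$ with $\theta\in[0,1]$ a *prefix*, where either run of ones or zeros may be empty. The output has three immediate properties:

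- **(a)** All bins are feasible, because any fraction of one item fits into an empty bin. Their contents add up to $\mathbf 1$, and each has positive mean.
- **(b)** The bins $g^1,\dots,g^{\ell-1}$ are full, because $M+\sqrt V$ depends continuously on $\theta$.
- **(c)** Every partial sum $g^1+\dots+g^k$, $0\le k\le\ell$, is a prefix.

The fractional knapsack inequality takes the following form.

**Lemma 1.** *If $g$ is a prefix and $p\in[0,1]^n$ satisfies $M(p)\le M(g)$, then $V(p)\le V(g)$.*

*Proof.* Let $h$ be the position of the entry $\theta$ in $g$, and put $\lambda:=v_h/\mu_h\ge0$. Then $(v_i-\lambda\mu_i)(g_i-p_i)\ge0$ for all $i$, since both factors are nonnegative for $i<h$, both are nonpositive for $i>h$, and the first vanishes for $i=h$. Summation gives $V(g)-V(p)\ge\lambda\,(M(g)-M(p))\ge0$. □

**Theorem 2.** *For every instance $E$ as in Definition 1, Alg. 1 computes an optimal solution of $\Phi(E)$. It takes $\mathcal O(n\log n)$ time when arithmetic operations and square roots have unit cost, as in [6].*

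*Proof.* Suppose that $z<\ell$ feasible bins $x^1,\dots,x^z$ add up to $\mathbf 1$. For $j=1,\dots,z$, denote the reserves in the two packings by

$$r_j:=1-M(x^j),\qquad s_j:=1-M(g^j),$$

where the bins $x^j$ are numbered so that $r_1\ge\dots\ge r_z\ge0$. For $k=0,\dots,z$, let

$$D_k:=\sum_{j\le k}(s_j-r_j)=\sum_{j\le k}M(x^j)-\sum_{j\le k}M(g^j).$$

This is the amount of mean by which the algorithm lags behind after $k$ bins. We have $D_0=0$, and $D_z=\sum_{j>z}M(g^j)>0$ by (a). Let $t<z$ be the **last** index with $D_t\le0$.

*The first $t$ bins.* Since $D_t\le0$, property (c) and Lemma 1 give

$$\sum_{j\le t}\bigl(V(g^j)-V(x^j)\bigr)\ge0.\tag{2}$$

*The remaining bins.* By (b), the bins $g^1,\dots,g^z$ are full. Using (1), the identity $s^2-r^2=2r(s-r)+(s-r)^2$, and summation by parts, in this order, we get

$$
\begin{aligned}
\sum_{j=t+1}^{z}\bigl(V(g^j)-V(x^j)\bigr)
&\ge\sum_{j=t+1}^{z}(s_j^2-r_j^2)\\
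&>2\sum_{j=t+1}^{z}r_j\,(D_j-D_{j-1})\\
&=2\Bigl(r_zD_z+r_{t+1}(-D_t)+\sum_{j=t+1}^{z-1}(r_j-r_{j+1})D_j\Bigr)\ \ge\ 0.
\end{aligned}\tag{3}
$$

The second inequality is strict because $s_{t+1}-r_{t+1}=D_{t+1}-D_t>0$. Every term in the last line is nonnegative, by the ordering of the $r_j$ and the choice of $t$.

Adding (2) and (3) yields $V(g^1+\dots+g^z)>V(\mathbf 1)$. So the first $z$ bins of the algorithm contain more variance than the whole instance, which is impossible. Hence every feasible solution has value at least $\ell$. In particular, $\ell\le OPT(E)\le u$, so by (a) the output is feasible for $\Phi(E)$ and therefore optimal.

Sorting takes $\mathcal O(n\log n)$ time. If the mean $M$ and variance $V$ of the current bin are stored, each item then takes constant time: either it fits entirely, or $\theta$ is the smallest root of the quadratic equation $(1-M-\theta\mu_i)^2=V+\theta v_i$. □

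The structural result [6, Theorem 26] is now a consequence.

**Corollary 3.** *For every instance $E$, the problem $\Phi(E)$ has an optimal solution with active bins $1,\dots,\ell$ that is*

- *perfect, i.e., the bins $1,\dots,\ell-1$ are full, and*
- *ordered, i.e., $x_{ik}>0$ and $x_{j,k+1}>0$ imply $\sigma_i^2/\mu_i\ge\sigma_j^2/\mu_j$.*

*Proof.* The output of Alg. 1 is optimal by Theorem 2, perfect by (b), and ordered by (c). □

For the ordinary BPP, fractional next fit never lags behind another packing in total size. This fails in the stochastic setting, which explains the role of the index $t$.

**Example 1.** *Take three items with $(\mu_i,v_i)=(0.1,0.32)$, $(0.1,0.32)$, $(0.5,0)$. The first bin of Alg. 1 is $(1,1,0)$, which is full with mean $0.2$. The bins $(1,0,\tfrac12)$ and $(0,1,\tfrac12)$ also form a feasible packing, and each has mean $0.35$. After one bin, the algorithm is behind in mean but ahead in variance ($0.64$ against $0.32$). Estimate (3) shows in general that a lag in mean which is never made up forces a surplus in variance.*

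**Remark 4.** *The proof in [6, Appendix A] first passes to perfect solutions and selects one whose vector of bin variances is lexicographically maximal. It then constructs an exchange with an implicitly defined amount, verifies feasibility by a case distinction and an auxiliary inequality for square roots, and refills the later bins. None of these steps occurs above, and neither does a two-bin analysis as in [8]. We recall the proof in [1] as an exchange argument similar to that of [6], but its full text was not available to us for a step-by-step comparison.*

### 3.2. Upper Bounds

For completeness, we derive the approximation guarantees of [6, Theorems 16 and 17] from Theorem 2.

**Corollary 5.** *Let $E$ be an instance. Each of the following methods packs the items without splitting into at most $2\ell-1\le2\cdot OPT(E)-1$ bins:*

1. *Run Alg. 1, remove the split items, and reinsert each of them into a new bin or into any bin where it fits.*
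2. *Apply next fit, first fit, or best fit to the list sorted as in Alg. 1.*

*Proof.* Exactly $\ell-1$ items cause Alg. 1 to close a bin, and no other item is split. Hence the first method adds at most $\ell-1$ bins to the original $\ell$.

For the second method, regard each of these $\ell-1$ items as a block of its own. They cut the rest of the sorted list into at most $\ell$ blocks of consecutive items, each contained in one bin of Alg. 1. So there are at most $2\ell-1$ blocks, and each fits into a single bin. Once one of the three heuristics opens a bin for an item of some block, that bin can accept all later items of the block. Thus at most one bin is opened per block.

Finally, $\ell\le OPT(E)$ by Theorem 2. □

## 4. Conclusions

For the instances of Definition 1, the optimality of fractional next fit decreasing follows from a single comparison of total variances. The comparison is split at the last bin after which the algorithm is not behind in mean. Up to that bin, the sorting gives the algorithm at least as much variance as a supposedly better packing. After it, the convexity of the square gives it strictly more. The existence of a perfect and ordered optimum and the known factor 2 guarantees follow directly.
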